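# The Cottle constraint qualification without continuity of derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider semi-infinite systems of locally equi-Lipschitz inequalities in $\mathbb R^n$, with an arbitrary index set, whose feasible set remains bounded when the constraints are slightly relaxed. We assume that near the boundary the almost active constraints have, at each point, a common descent direction with a fixed margin. Neither continuity of this direction nor the Pshenichnyi-Levin-Valadier property is required. We prove that the homotopy type of the feasible set is then stable, and that the lower level sets of a Lipschitz objective change their homotopy type only at limiting Karush-Kuhn-Tucker values. For equidifferentiable constraints and $n\ne4,5$, the condition is equivalent to stability of the homeomorphism type. We also obtain a deformation lemma for everywhere differentiable functions, and we show that the fibres of an everywhere differentiable map $\mathbb R^n\to\mathbb R^m$ with uniformly surjective derivative are topological manifolds if $n-m\neq3,4$.

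**Keywords** Semi-infinite programming · Constraint qualification · Topological stability · Michel-Penot subdifferential · Regular value theorem

## 1 Introduction

In semi-infinite programming, finitely many variables are subject to a possibly infinite family of inequalities. We study the problem

$$\inf f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i\in I,\qquad x\in\mathbb R^n, \tag{SIP}$$

with locally Lipschitz data and a nonempty index set $I$ that carries no topology.

The Cottle constraint qualification (CCQ), or Mangasarian-Fromovitz condition, asks for a direction in which all active constraints decrease. For continuously differentiable data it has an exact geometric meaning. A compact feasible set keeps its homeomorphism type under small perturbations if and only if the condition holds at all of its points. This is due to Guddat, Jongen and Rückmann [11] for finite systems, and to Jongen, Twilt and Weber [14] for smooth semi-infinite systems. For min-max constraints see [12].

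Kanzi [15] formulated the CCQ for Lipschitz data with the Clarke subdifferential. He combined it with the Pshenichnyi-Levin-Valadier (PLV) property, which bounds the subdifferential of $\sup_i g_i$ by those of the active constraints, and derived Karush-Kuhn-Tucker (KKT) conditions. Conditions involving almost active constraints are given in [18].

In [11,14,15] the hypotheses ensure that a descent direction at one point remains a descent direction nearby. The same fact underlies the deformation lemma of smooth critical point theory and its extension to Clarke subgradients [3]. It fails for functions that are merely differentiable, and in that case a continuous field of descent directions need not exist. The theory of the weak slope [4] dispenses with vector fields, but takes the existence of a deformation as its definition of regularity.

Some classical theorems do survive without continuity of the derivative. An everywhere differentiable map $\mathbb R^n\to\mathbb R^n$ with invertible derivative is a local homeomorphism (Černavskii [2], Saint Raymond [22]). This gives an implicit function theorem when one fixed minor of the Jacobian never vanishes. Elekes [9] described the level sets of differentiable functions of two variables with nonvanishing gradient, which may branch. We know of no corresponding regular value theorem in higher dimensions.

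In this paper we show that a fixed margin can replace continuity. The results are as follows.

- If a continuous function has, at every point, a descent direction of rate $\sigma$ in the pointwise sense of Definition 2.2, then it admits continuous deformations of every rate below $\sigma$ (Theorem 3.5). In particular, the weak slope of an everywhere differentiable function on $\mathbb R^n$ is the lower limit of the norm of its gradient.
- The fibres of an everywhere differentiable map $\mathbb R^n\to\mathbb R^m$ with uniformly surjective derivative are generalized manifolds. They are topological manifolds if $n-m\ne3,4$ (Theorem 4.2).
- For locally equi-Lipschitz systems with a bounded relaxed feasible set, the CCQ with a margin implies stability of the homotopy type, without the PLV property. If the constraints are equidifferentiable and $n\ne4,5$, it is equivalent to stability of the homeomorphism type (Theorems 5.3 and 5.4).
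- For the same systems and under the same qualification, the lower level sets of (SIP) change their homotopy type only at values of limiting KKT points (Theorem 6.2).

The main idea is an induction on dimension. If small spheres of dimension less than $k$ can be filled in strict sublevel sets, then $k$-dimensional families of points can be moved downhill with arbitrarily little loss of rate. A small $k$-sphere can therefore be moved so far downhill that the derivative at a single point shows how to fill it.

Three ingredients are adapted from earlier work. Lemma 2.5 is a classical extension argument (cf. [8]). Lemma 3.1 is a homotopical form of the noncharacteristic deformation argument of [16], whose theory Vichery [23] applied to subdifferentials. Our use of manifold recognition and controlled topology follows their use in metric geometry, as in [10].

Sect. 2 collects definitions and the topological theorems that we quote. Deformations are constructed in Sect. 3, and level sets are studied in Sect. 4. Sect. 5 treats the stability of semi-infinite systems, and Sect. 6 treats KKT points.

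## 2 Notations and preliminaries

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed Euclidean balls, $\operatorname{dist}_E$ for the distance to a set $E$, and $\Delta^j$ for the $j$-simplex. The set $\Omega\subseteq\mathbb R^n$ is open. All maps are continuous, all polyhedra are compact, and differentiability is meant in the sense of Fréchet.

**Definition 2.1** Let $F:\Omega\to\mathbb R$ be continuous and $x\in\Omega$.

I: If $F$ is Lipschitz near $x$, its Michel-Penot derivative [17] is
$$F^\diamond(x;d):=\sup_{z\in\mathbb R^n}\ \limsup_{s\downarrow0}\frac{F(x+sz+sd)-F(x+sz)}{s}.$$

II: The weak slope $|dF|(x)$ [4] is the supremum of the numbers $\tau\ge0$ for which there are $\delta>0$ and a map $H:B(x,\delta)\times[0,\delta]\to\Omega$ with $|H(y,t)-y|\le t$ and $F(H(y,t))\le F(y)-\tau t$.

The function $F^\diamond(x;\cdot)$ is the support function of a nonempty compact convex set $\partial^\diamond F(x)$, which is contained in the Clarke subdifferential $\partial_cF(x)$. This set equals $\{\nabla F(x)\}$ at every point of differentiability. In general it is not upper semicontinuous in $x$.

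**Definition 2.2** Let $F:\Omega\to\mathbb R$ be continuous and $\sigma>0$. A vector $d$ with $|d|\le1$ is a *$\sigma$-direction* of $F$ at $x$ if $F(y)-F(x)=O(|y-x|)$ and
$$F(y+\theta d)\le F(y)-\sigma\theta+o(|y-x|+\theta)\qquad(y\to x,\ \theta\downarrow0). \tag{1}$$
We denote by $\mathcal D(\Omega,\sigma)$ the class of continuous functions that have a $\sigma$-direction at every point of $\Omega$.

Nothing is assumed about the dependence of $d$, or of the remainder in (1), on $x$.

**Lemma 2.3** *Let $|d|\le 1$.*

(a) *If $F$ is differentiable at $x$, then $d$ is a $\sigma$-direction at $x$ if and only if $\langle\nabla F(x),d\rangle\le-\sigma$. If $F$ is Lipschitz near $x$, then $d$ is a $\sigma$-direction at $x$ if and only if $F^\diamond(x;d)\le-\sigma$.*

(b) *If $d$ is a $\sigma$-direction of $F$ at $x$, then $-d$ is a $\sigma$-direction of $-F$. Moreover, $d$ is a $(\sigma-\ell)$-direction of $F+\psi$ for every $\ell$-Lipschitz function $\psi$ with $\ell<\sigma$.*

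(c) *If $F$ is the maximum of finitely many continuous functions, and $d$ is a $\sigma$-direction of all those that attain the maximum at $x$, then $d$ is a $\sigma$-direction of $F$ at $x$.*

*Proof* Only the sufficiency of $F^\diamond(x;d)\le-\sigma$ is not immediate. Suppose that (1) fails along $y_k=x+s_kz_k$ and $\theta_k=s_k\vartheta_k$, where $s_k=|y_k-x|+\theta_k$. We may assume that $(z_k,\vartheta_k)\to(z,\vartheta)$. Replacing $(z_k,\vartheta_k)$ by its limit changes both sides of (1) by $o(s_k)$. The resulting inequality is trivial if $\vartheta=0$. If $\vartheta>0$, it follows from the definition of $F^\diamond$ with $z/\vartheta$ in place of $z$. This is a contradiction. □

**Definition 2.4** An open set $U\subseteq\mathbb R^n$ is *$k$-fillable at $x$* if $x\in\overline U$ and, for every $r>0$, there is $\rho>0$ such that every map $\partial\Delta^j\to U\cap B(x,\rho)$ with $1\le j\le k$ extends to a map $\Delta^j\to U\cap B(x,r)$.

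**Lemma 2.5** *Let $U$ be $k$-fillable at each point of a compact set $C$, and let $\eta>0$. There is $\delta>0$ with the following property. If $Q$ is a simplex of dimension at most $k$, $\gamma:Q\to C+B(0,\delta)$ is a map, and $Q_0\subseteq\gamma^{-1}(U)$ is compact, then there is a map $\gamma':Q\to U$ with $|\gamma'-\gamma|<\eta$ and $\gamma'=\gamma$ on $Q_0$.*

*Proof* By a Lebesgue number argument, the number $\rho=\rho(r)\le r$ in Definition 2.4 can be chosen independently of $x\in C$. Put $r_k=\eta/2$, $r_{j-1}=\rho(r_j)/3$ and $\delta=r_0/2$.

Triangulate $Q$ so finely that every simplex has an image of diameter less than $\delta$, and every simplex meeting $Q_0$ is mapped into $U$. For each simplex $e$, choose $x_e\in C$ with $\gamma(e)\subseteq B(x_e,r_0)$.

We define $\gamma'$ skeleton by skeleton so that $\gamma'(e)\subseteq U\cap B(x_e,r_{\dim e})$, keeping $\gamma$ on the simplices that it maps into $U$. For the remaining vertices this is possible because $x_e\in\overline U$. For a remaining $j$-simplex $e$ we have $\gamma'(\partial e)\subseteq U\cap B(x_e,3r_{j-1})$, so the extension exists. Finally, $|\gamma'-\gamma|<r_k+r_0\le\eta$. □

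A *generalized $q$-manifold* is a locally compact set $M\subseteq\mathbb R^n$ that is a retract of a neighborhood and satisfies $H_*(M,M\setminus\{x\})\cong H_*(\mathbb R^q,\mathbb R^q\setminus\{0\})$ for all $x\in M$, with integer coefficients. It has the *disjoint discs property* if any two maps $\Delta^2\to M$ can be uniformly approximated by maps into $M$ with disjoint images.

The next three theorems are needed only for the statements about topological manifolds and homeomorphisms.

**Theorem 2.6** *Let $M$ be a connected generalized $q$-manifold.*

(a) ([24]) *If $q\le2$, then $M$ is a topological manifold.*

(b) (Edwards, see [5,6], and Quinn [20]) *If $q\ge5$, $M$ has the disjoint discs property, and some nonempty open subset of $M$ is a manifold, then $M$ is a topological manifold.*

**Theorem 2.7** (Schoenflies for $n=2$; [1] for $n=3$; Černavskii and Daverman for $n\ge5$, see [7, Chap. 7]) *Let $n\neq4$, and let $M\subseteq\mathbb R^n$ be a compact $(n-1)$-manifold without boundary. Suppose that every neighborhood $V$ of a point of $M$ contains a neighborhood $V'$ of that point such that loops in $V'\setminus M$ are contractible in $V\setminus M$. Then $M$ is locally flat, that is, the pair $(\mathbb R^n,M)$ is locally homeomorphic to $(\mathbb R^n,\mathbb R^{n-1})$.*

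**Theorem 2.8** (thin $h$-cobordism theorem [19] for $n\ge6$; classical for $n\le3$, see [13, Chap. 10]) *Let $n\ne4,5$, and let $N\subseteq\mathbb R^n$ be a compact $(n-1)$-manifold without boundary. There is $\beta>0$ with the following property. Let $W\subseteq\mathbb R^n$ be a compact $n$-manifold with boundary $N\sqcup N'$ that admits strong deformation retractions onto $N$ and onto $N'$. Suppose that the resulting retraction $W\to N$ maps every track of these two deformations to a set of diameter less than $\beta$. Then $(W,N)$ is homeomorphic to $(N\times[0,1],N\times\{0\})$.*

## 3 Deformations

We prove the following assertion by induction on $k$.

$(A_k)$ For all $\Omega$, $\sigma$, $F\in\mathcal D(\Omega,\sigma)$ and $x\in\Omega$, the set $\{F<F(x)\}$ is $k$-fillable at $x$.

Assertion $(A_0)$ follows from (1) with $y=x$. In the next three lemmas we assume $(A_k)$, and we fix $F\in\mathcal D(\Omega,\sigma)$ and $0<\tau<\sigma$.

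**Lemma 3.1** *Let $B=B(u,R)$ with $\bar B\subseteq\Omega$. Let $\psi_0,\psi_1$ have Lipschitz constants less than $\sigma$, with $\psi_1<\psi_0$ on $\partial B$. Let $j\le k$, and let $\gamma:\Delta^j\to B\cap\{F<\psi_1\}$ satisfy $\gamma(\partial\Delta^j)\subseteq\{F<\psi_0\}$. Then $\gamma|_{\partial\Delta^j}$ extends to a map $\Delta^j\to B\cap\{F<\psi_0\}$.*

For $j=0$ the conclusion means that the last set is nonempty.

*Proof* Put $\psi_s=(1-s)\psi_0+s\psi_1$. Let $S$ be the set of $s\in[0,1]$ for which $\gamma|_{\partial\Delta^j}$ has an extension $\gamma_s$ with values in $B\cap\{F<\psi_s\}$. This set is open in $[0,1]$ and contains $1$. It suffices to prove that $a:=\inf S$ belongs to $S$, since openness then forces $a=0$.

Choose $R'<R$ such that $\psi_1<\psi_0$ on $\bar B\setminus B(u,R')$. By Lemma 2.3(b), assertion $(A_k)$ applies to $F-\psi_a$. Hence $U:=\{F<\psi_a\}$ is $k$-fillable at every point of $C:=\bar B\cap\{F\le\psi_a\}$. Take $\delta$ from Lemma 2.5 with $\eta=R-R'$.

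If $s\in S$ is close to $a$, then $\gamma_s$ takes values in $C+B(0,\delta)$, by compactness of $\bar B$. Since $\psi_s\le\psi_a$ on $\bar B\setminus B(u,R')$, the compact set
$$Q_0:=\partial\Delta^j\cup\gamma_s^{-1}\big(\bar B\setminus B(u,R')\big)$$
is mapped into $U$. Lemma 2.5 now gives an extension with values in $U\cap B$. Thus $a\in S$. □

**Lemma 3.2** *Let $C$ be compact and $\eta>0$, with $C+\bar B(0,\eta)\subseteq\Omega$. There is $s>0$ such that, for every polyhedron $Q$ of dimension at most $k$ and every map $\gamma:Q\to\mathbb R^n$, some map $\gamma':Q\to\mathbb R^n$ satisfies*
$$|\gamma'-\gamma|<\eta,\qquad F(\gamma')+\tau|\gamma'-\gamma|\le F(\gamma)-s\qquad\text{on }\gamma^{-1}(C). \tag{2}$$

*Proof* Let $\omega$ be the modulus of continuity of $F$ on $C+\bar B(0,\eta)$, and fix $\tau'\in(\tau,\sigma)$. Define $R_{-1}=0$ and, for $0\le j\le k$,
$$a_j=R_{j-1}+2s,\qquad R_j=\frac{\omega(a_j)+\tau'(a_j+s)+(2k+3)s}{\tau'-\tau}.$$
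Then $R_j>a_j$, and $R_j\to0$ as $s\to0$. Fix $s$ with $R_k+s<\eta$.

Triangulate $Q$, and let $Q'$ be the subcomplex generated by the simplices that meet $\gamma^{-1}(C)$. For a fine triangulation, any two points $p,p'$ of a simplex of $Q'$ satisfy
$$|\gamma(p)-\gamma(p')|<s,\qquad |F(\gamma(p))-F(\gamma(p'))|+\tau|\gamma(p)-\gamma(p')|<s. \tag{3}$$
We construct $\gamma'$ so that on the $j$-skeleton of $Q'$
$$|\gamma'-\gamma|<R_j+s,\qquad F(\gamma')+\tau|\gamma'-\gamma|\le F(\gamma)-(2k-2j+1)s. \tag{4}$$

Let $e$ be a $j$-simplex, with $\gamma'$ already defined on $\partial e$. Choose $u\in\gamma(e)$ and put
$$\begin{aligned}\psi_0(v)&=F(u)-(2k-2j+2)s-\tau|v-u|,\\ \psi_1(v)&=F(u)+\omega(a_j)+\tau'(a_j+s)-\tau'|v-u|.\end{aligned}$$
By (3) and the previous step, $\gamma'(\partial e)\subseteq B(u,a_j)\cap\{F<\psi_0\}$. The ball $B(u,a_j)$ is convex and lies in $\{F<\psi_1\}$, so $\gamma'|_{\partial e}$ has an extension with values in it. Also, $\psi_1<\psi_0$ on $\partial B(u,R_j)$.

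Lemma 3.1 therefore gives an extension $e\to B(u,R_j)\cap\{F<\psi_0\}$, and (3) shows that it satisfies (4). Finally, we extend $\gamma'$ from $Q'$ to $Q$ by Tietze's theorem. □

**Lemma 3.3** *Let $Q$ be a polyhedron of dimension at most $k$. Let $\gamma:Q\to\Omega$ and $T>0$ be such that $C:=\gamma(Q)+\bar B(0,T/\tau)\subseteq\Omega$. For every $\beta>0$ there is a map $H:Q\times[0,T]\to C$ with*
$$|H(p,t)-\gamma(p)|\le t/\tau,\qquad |F(H(p,t))-F(\gamma(p))+t|\le\beta. \tag{5}$$

*Proof* Let $\omega$ be the modulus of continuity of $F$ on a compact neighborhood of $C$. Choose $\eta$ so small that this neighborhood contains $C+\bar B(0,\eta)$ and $2\omega(\eta)\le\beta$. Starting from $\gamma_0=\gamma$, apply Lemma 3.2 repeatedly to obtain $\gamma_{l+1}=\gamma_l'$.

Extend the function $F(\gamma_l)-F(\gamma_{l+1})$ from $\gamma_l^{-1}(C)$ to a continuous function $e_l:Q\to[s,\infty)$. Put $t_0=0$ and $t_{l+1}=t_l+e_l$. Let $H(p,\cdot)$ be affine on each interval $[t_l(p),t_{l+1}(p)]$, with $H(p,t_l(p))=\gamma_l(p)$. Since $e_l\ge s$, finitely many intervals cover $[0,T]$, and $H$ is continuous.

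By (2) and induction on $l$, at every point $p$ with $t_l(p)\le T$ we have
$$F(\gamma_l)=F(\gamma)-t_l,\qquad|\gamma_l-\gamma|\le t_l/\tau,\qquad\gamma_l\in C,$$
and consequently $|\gamma_{l+1}-\gamma_l|\le\min\{\eta,e_l/\tau\}$ and $e_l\le\omega(\eta)$. These relations give (5). □

**Lemma 3.4** *Assertion $(A_k)$ holds for every $k$.*

*Proof* Assume $(A_k)$. Let $F\in\mathcal D(\Omega,\sigma)$, and let $d$ be a $\sigma$-direction at $x$. We may suppose that $F(x)=0$ and that $|F(y)|\le L|y-x|$ near $x$. Put $\Theta=1+2L/\sigma$. By (1), for all small $\rho>0$,
$$F(y+\theta d)\le F(y)-\sigma\theta+\sigma\rho/8\qquad(|y-x|\le2\rho,\ 0\le\theta\le\Theta\rho). \tag{6}$$

Let $\gamma:\partial\Delta^{k+1}\to\{F<0\}\cap B(x,\rho)$. Its domain has dimension $k$, so Lemma 3.3 applies. Take $\tau=\sigma/2$, $T=\tau\rho$ and $\beta<\min\{T/2,-\max F(\gamma)\}$. We obtain a homotopy in $\{F<0\}\cap B(x,2\rho)$ from $\gamma$ to a map $\gamma_1$ with $F(\gamma_1)\le-\sigma\rho/4$.

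By (6), the translates $\gamma_1+\theta d$, $0\le\theta\le\Theta\rho$, remain in $\{F<0\}$. The last translate lies in the ball $B(x+\Theta\rho d,2\rho)$. On this ball, (6) gives
$$F\le2L\rho-\sigma\Theta\rho+\sigma\rho/8<0.$$
Hence $\gamma$ is contractible in $\{F<0\}\cap B(x,(2+\Theta)\rho)$. This proves $(A_{k+1})$. □

Lemma 3.3 is now available in every dimension, and we can remove its error term.

**Theorem 3.5** (deformation) *Let $F$ be a locally uniform limit of functions in $\mathcal D(\Omega,\sigma)$, and let $0<\tau<\sigma$. Let $K$ be compact and $T>0$, with $K+\bar B(0,T/\tau)\subseteq\Omega$. Then there is a map $H:K\times[-T,T]\to\Omega$ such that*
$$F(H(x,t))=F(x)-t,\qquad|H(x,t)-x|\le|t|/\tau.$$

*Proof* By Lemma 2.3(b), $-F$ satisfies the same hypothesis, so it suffices to treat $t\ge0$. Choose $\tau'\in(\tau,\sigma)$ and $\alpha\in(0,1)$ with $(1+2\alpha)/\tau'\le1/\tau$. Put $C=K+\bar B(0,T/\tau)$. Choose $\eta>0$ with $C+\bar B(0,2\eta/\tau')\subseteq\Omega$, and put $\eta_l=2^{-l}\eta$.

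Apply Lemma 3.3, with $k=n$ and rate $\tau'$, to close approximations of $F$ and to the inclusions of small polyhedral neighborhoods of $K$ and $C$. We obtain a map $H_0$ on $K\times[0,T]$, and maps $H_l$ on $C\times[0,2\eta]$ for $l\ge1$, such that
$$|H_l(y,t)-y|\le t/\tau',\qquad|F(H_l(y,t))-F(y)+t|\le\alpha\eta_l.$$
For $(x,t)\in K\times[0,T]$ define
$$x_0=x,\qquad e_l=F(x_l)-F(x)+t,\qquad x_{l+1}=H_l\big(x_l,\max\{e_l-\eta_l,0\}\big).$$

If $e_l\le\eta_l$, then $x_{l+1}=x_l$. Otherwise $|e_{l+1}-\eta_l|\le\alpha\eta_l$, and hence
$$|x_{l+1}-x_l|\le(e_l-e_{l+1}+\alpha\eta_l)/\tau'.$$
In both cases $0\le e_{l+1}\le2\eta_l$. The first index $l$ for which the second case occurs satisfies $\eta_l<e_l=t$. Summing the steps, we get
$$|x_l-x|\le(t+2\alpha t)/\tau'\le t/\tau\qquad\text{for all }l.$$
Thus $x_l\in C$, and the recursion is well defined.

For $l\ge1$ we have $|x_{l+1}-x_l|\le2\eta_{l-1}/\tau'$. The points $x_l$ therefore converge uniformly in $(x,t)$. Since $e_l\to0$, their limit is the required map. □

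**Corollary 3.6** *If $F$ is differentiable at every point of $\Omega$, then*
$$|dF|(x)=\lim_{r\downarrow0}\ \inf_{y\in B(x,r)}|\nabla F(y)|.$$

*Proof* The inequality $\ge$ follows from Lemma 2.3(a) and Theorem 3.5. Conversely, a map $H$ as in Definition 2.1 gives $|\nabla F(y)|\ge\tau$ for every $y\in B(x,\delta)$. □

These deformations cannot in general be obtained from a continuous field of descent directions.

**Example** Identify $\mathbb R^2$ with $\mathbb C$. Let $\alpha:[0,1]\to\mathbb R$ be smooth, equal to $\pi$ near $0$ and to $0$ near $1$. On the disjoint discs $\bar B(2^{-k},4^{-k})$, $k\ge2$, put
$$\Phi(2^{-k}+4^{-k}z)=2^{-k}+4^{-k}e^{\mathrm i\alpha(|z|)}z,\qquad|z|\le1,$$
and let $\Phi$ be the identity elsewhere.

The function $g=\operatorname{Re}\Phi$ is Lipschitz and everywhere differentiable, and $|\nabla g|$ is bounded away from zero. However, $\nabla g(0)=(1,0)$ and $\nabla g(2^{-k})=(-1,0)$. Thus $0\in\partial_cg(0)$, and no field of strict descent directions is continuous at $0$.

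## 4 Level sets

A *$\Lambda$-Lipschitz $q$-graph* is a set $\Gamma=\{y'+\phi(y')\mid y'\in Y\}$, where $Y$ is a $q$-dimensional subspace and $\phi:Y\to Y^\perp$ is $\Lambda$-Lipschitz. For $y\in\mathbb R^n$ we write $y'$ for its orthogonal projection onto $Y$, and put $\Pi(y)=y'+\phi(y')$. Then $\Pi$ is a $(1+\Lambda)$-Lipschitz retraction onto $\Gamma$.

**Lemma 4.1** *Let $M\subseteq\mathbb R^n$ be locally compact, let $r$ be a retraction of a neighborhood onto $M$, and fix $q$ and $\Lambda$. Suppose that for every nonempty closed subset $E$ of $M$ and every $\varepsilon>0$ there are a point $x\in E$, an open neighborhood $V$ of $x$ and a $\Lambda$-Lipschitz $q$-graph $\Gamma$ such that*
$$|\Pi(y)-y|\le\varepsilon\operatorname{dist}_E(y),\qquad|r(w)-y|\le\varepsilon\operatorname{dist}_E(y) \tag{7}$$
*for all $y\in(M\cup\Gamma)\cap V$ and $w\in[y,\Pi(y)]$. Then $M$ is a generalized $q$-manifold. If $q\ne3,4$, it is a topological manifold.*

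*Proof* We compute the local homology, find manifold points, and then verify the disjoint discs property.

• Let $x\in M$. Take $E=\{x\}$ and $\varepsilon<1/(1+\Lambda)$. Near $x$, the maps $\Pi$ and $r$ are maps of pairs between $(M,M\setminus\{x\})$ and $(\Gamma,\Gamma\setminus\{x\})$. The homotopies
$$r\big((1-t)y+t\Pi(y)\big)\quad(y\in M),\qquad \Pi\big((1-t)y+tr(y)\big)\quad(y\in\Gamma)$$
join the identities to the two compositions. They fix $x$, and they move every other point $y$ by less than $|y-x|$. By excision, $\Pi$ induces an isomorphism of local homology groups. Thus $M$ is a generalized $q$-manifold. By Theorem 2.6(a), we may assume from now on that $q\ge5$.

• Let $O$ be a nonempty open subset of $M$. Take for $E$ its closure in $M$, and take $\varepsilon=1/2$. Then $O\cap V$ is nonempty, and it lies in $\Gamma$ by (7). If $y\in\Gamma$ is close to a point $z\in O\cap V$, then $r(y)\in O$, so
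$$\operatorname{dist}_E(y)\le|r(y)-y|\le\tfrac12\operatorname{dist}_E(y).$$
Hence $y=r(y)\in O$. Thus $M$ and $\Gamma$ coincide near $z$, and the manifold points are dense in $M$.

• Let $E$ be the closed set of non-manifold points, and suppose that $E\neq\varnothing$. Put $c=(1+\Lambda)(\sqrt q+1)$ and $\varepsilon=1/(8(2c+3))$, and take the corresponding $x$, $V$ and $\Gamma$. Let $\gamma_1,\gamma_2:\Delta^2\to M\cap V$, and let $s>0$ be small.

Identify $Y$ with $\mathbb R^q$. Let $\Sigma_1,\Sigma_2\subseteq\Gamma$ be the lifts of the 2-skeleta of the cubical grids with vertex sets $s\mathbb Z^q$ and $s(\mathbb Z+\frac12)^q$. A point of the first skeleton has at least $q-2$ coordinates in $s\mathbb Z$. A point of the second has at least $q-2$ coordinates in $s(\mathbb Z+\frac12)$. Since $2(q-2)>q$, the distance between $\Sigma_1$ and $\Sigma_2$ is at least $s/2$.

By cellular approximation, the projection of $\gamma_j$ to $Y$ is within $(\sqrt q+1)s$ of a map into the $j$-th skeleton. Let $\zeta_j:\Delta^2\to\Sigma_j$ be the lift of that map. Let $\ell_j(p,\cdot)$ be the path on $[0,1]$ that first follows the segment from $\gamma_j(p)$ to $\Pi(\gamma_j(p))$, and then follows the lift to $\Gamma$ of a segment in $Y$, ending at $\zeta_j(p)$.

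Choose a continuous function $\chi_j:\Delta^2\to[0,1]$ that equals $1$ where $\operatorname{dist}_E(\gamma_j)\le(c+1)s$, and $0$ where $\operatorname{dist}_E(\gamma_j)\ge(c+2)s$. Put
$$\hat\gamma_j(p)=r\big(\ell_j(p,\chi_j(p))\big).$$
Where $\chi_j(p)>0$, the first part of the path has length at most $s/8$. The second part stays within $cs$ of $\Pi(\gamma_j(p))$, hence within $(2c+3)s$ of $E$, and it stays in $V$ if $s$ is small. By (7), $r$ moves its points by at most $s/8$. It follows that $|\hat\gamma_j-\gamma_j|\le(c+1)s$.

If $\hat\gamma_j(p)\in E$, then $\chi_j(p)=1$, so $\hat\gamma_j(p)$ is within $s/8$ of $\Sigma_j$. Therefore the images of $\hat\gamma_1$ and $\hat\gamma_2$ have no common point in $E$.

For a closed subset $X$ of $M\cap V$, consider the pairs of maps $\Delta^2\to M\cap V$ whose images have no common point in $X$. They form an open subset of a completely metrizable space. We have just shown that this subset is dense when $X=E\cap V$. It is also dense when $X$ is a compact subset of a Euclidean chart, by general position in dimension $q\ge5$. Countably many such sets $X$ cover $M\cap V$, so Baire's theorem gives the disjoint discs property.

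By Theorem 2.6(b), every component of $M\cap V$ is a manifold. This contradicts $x\in E$. □

**Theorem 4.2** (regular value theorem) *Suppose that one of the following holds.*

(a) *$M=F^{-1}(0)$ and $q=n-1$, where $F\in\mathcal D(\Omega,\sigma)$ is locally Lipschitz.*

(b) *$M=h^{-1}(0)$ and $q=n-m$, where $h:\Omega\to\mathbb R^m$ is everywhere differentiable and, for some $\sigma>0$,*
$$|Dh(x)^{\top}\lambda|\ge\sigma|\lambda|\qquad(x\in\Omega,\ \lambda\in\mathbb R^m).$$

*Then $M$ is a generalized $q$-manifold. If $q\ne3,4$, it is a topological $q$-manifold.*

*Proof* The assertion is local, so we work near a point $x_0\in M$. In each case we construct $r$ on a ball $B$ about $x_0$. We then replace $\Omega$ by $B$ and $M$ by $M\cap B$, restrict $r$ to $r^{-1}(B)$, and verify the hypothesis of Lemma 4.1. Below, $E$ is a nonempty closed subset of $M$, and $\beta\in(0,\sigma/4)$ is arbitrary.

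(a): We may assume that $F$ is $L$-Lipschitz. Theorem 3.5 gives the retraction $r(y)=H(y,F(y))$, with $|r(y)-y|\le2|F(y)|/\sigma$.

For $d$ in a countable dense set of unit vectors and $l\in\mathbb N$, consider the set of $z\in E$ such that
$$F(y+\theta d)\le F(y)-\sigma\theta/2+\beta|y-z|$$
whenever $|y-z|<1/l$, $0\le\theta<1/l$ and $y,y+\theta d\in\Omega$. These sets are closed in $E$. They cover $E$, by (1) and the Lipschitz property. By Baire's theorem, one of them contains a neighborhood in $E$ of some point $x$. Taking for $z$ a nearest point of $E$, we obtain
$$F(y+\theta d)\le F(y)-\sigma\theta/2+\beta\operatorname{dist}_E(y) \tag{8}$$
for all $y$ near $x$ and all small $\theta\ge0$.

Write $y=y'+y_nd$ with $y'\perp d$. Put $\Lambda=2L/\sigma$, and let $M_0$ be the part of $M$ in a small closed ball about $x$. For $y,v\in M_0$ we have
$$v_n-y_n\le\Lambda|v'-y'|+(2\beta/\sigma)\operatorname{dist}_E(y).$$
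This is trivial if $v_n\le y_n$, and otherwise it follows from (8) with $\theta=v_n-y_n$. Let $\Gamma$ be the graph of
$$\phi(y')=\max_{v\in M_0}\big(v_n-\Lambda|v'-y'|\big)\,d.$$
Then $|\Pi(y)-y|\le(2\beta/\sigma)\operatorname{dist}_E(y)$ for $y\in M_0$.

By (8), $F(x+\theta d)<0<F(x-\theta d)$ for small $\theta>0$. Hence every $y\in\Gamma$ near $x$ equals $\Pi(v)$ for some $v\in M_0$. Since $\operatorname{dist}_E(v)\le\operatorname{dist}_E(y)+|y-v|$, we get $|y-v|\le(4\beta/\sigma)\operatorname{dist}_E(y)$.

Consequently $|F(w)|\le(4L\beta/\sigma)\operatorname{dist}_E(y)$ for all $y\in M\cup\Gamma$ near $x$ and all $w\in[y,\Pi(y)]$. This gives (7) when $\beta$ is small.

(b): The function $F=|h|$ belongs to $\mathcal D(\Omega\setminus M,\sigma)$. Put $\tau=\sigma/2$, and let $\bar B(x_0,2\rho)\subseteq\Omega$. Choose levels $\tau\rho=a_0>a_1>\cdots\to0$ so closely spaced that the compact sets
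$$K_l=\bar B(x_0,2\rho)\cap\{a_{l+1}\le F\le a_l\}$$
satisfy $K_l+\bar B(0,(a_l-a_{l+1})/\tau)\subseteq\Omega\setminus M$. This is possible because, for each $a>0$, the set $\bar B(x_0,2\rho)\cap\{F\ge a\}$ is a compact subset of $\Omega\setminus M$.

Theorem 3.5 moves each $y\in K_l$ continuously to the level $a_{l+1}$, by at most $(F(y)-a_{l+1})/\tau$. Extend this map by the identity on $\{F\le a_{l+1}\}$. The successive compositions of these maps converge uniformly on $\bar B(x_0,\rho)\cap\{F\le a_0\}$. Their limit $r$ takes values in $M$ and satisfies $|r(y)-y|\le|h(y)|/\tau$.

Now apply Baire's theorem as in (a), using a countable dense set of matrices $A$ with $|A^\top\lambda|\ge\sigma|\lambda|$. We obtain such a matrix $A$, a point $x\in E$, and a small compact neighborhood $E_0$ of $x$ in $E$, such that
$$|h(y)-A(y-z)|\le\beta|y-z| \tag{9}$$
for all $z\in E_0$ and all $y$ in a neighborhood of $E_0$.

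Put $Y=\ker A$, so that $|Av|\ge\sigma|v|$ on $Y^\perp$. For $z,v\in E_0$, inequality (9) gives $|A(z-v)|\le\beta|z-v|$, and hence $|z-v|\le2|z'-v'|$. Thus $z'\mapsto Az$ is well defined and $2\beta$-Lipschitz on the projection of $E_0$. By Kirszbraun's theorem it extends to a $2\beta$-Lipschitz map $\psi:Y\to\mathbb R^m$.

Put $\hat h(y)=Ay-\psi(y')$. Its zero set $\Gamma$ is a 1-Lipschitz graph over $Y$, and $|\Pi(y)-y|\le|\hat h(y)|/\sigma$. By (9),
$$|h(y)-\hat h(y)|\le3\beta\operatorname{dist}_E(y)\qquad\text{near }x.$$
Let $y\in M\cup\Gamma$ be near $x$, and let $w\in[y,\Pi(y)]$. Since $\hat h$ is affine on this segment, $|\hat h(w)|\le|\hat h(y)|\le3\beta\operatorname{dist}_E(y)$. Also $\operatorname{dist}_E(w)\le2\operatorname{dist}_E(y)$. Therefore $|h(w)|\le9\beta\operatorname{dist}_E(y)$, which gives (7) when $\beta$ is small. □

The margin $\sigma$ cannot be omitted, because of the branching studied in [9].

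**Example** Let $F(0,0)=0$ and
$$F(x_1,x_2)=x_2\,\frac{x_2^2-x_1^4}{x_2^2+x_1^4}\qquad\text{otherwise}.$$
Since $|F(x)-x_2|\le x_1^2$, the function is differentiable at the origin with gradient $(0,1)$. The identity $F(tx_1,t^2x_2)=t^2F(x_1,x_2)$ shows that any critical point lies in $\{F=0\}$. On this set $\partial F/\partial x_2=\pm1$, so the gradient never vanishes. Yet $\{F=0\}$ is the union of three curves through the origin.

## 5 Constraint qualifications and stability

For the system $\pi:=\{g_i(x)\le0\mid i\in I\}$ put
$$G:=\sup_{i\in I}g_i,\qquad P:=\{G\le0\},\qquad I_\varepsilon(x):=\{i\in I\mid g_i(x)>-\varepsilon\}.$$
From now on we make the following assumption.

(H) The functions $g_i:\mathbb R^n\to\mathbb R$ have a common Lipschitz constant on each bounded set, $G$ is finite, and $\{G\le\varepsilon_0\}$ is bounded for some $\varepsilon_0>0$.

A *$\delta$-perturbation* of $\pi$ is a system $\{g_i+h_i\le0\mid i\in I\}$ in which each $h_i$ is $\delta$-Lipschitz and $|h_i|\le\delta$. We denote its supremum function by $\tilde G$ and its feasible set by $\tilde P$. We call $\pi$ *topologically stable* if, for some $\delta>0$, all these sets $\tilde P$ are homeomorphic to $P$.

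**Definition 5.1** We say that $\pi$ satisfies

(a) the *Cottle CQ with margin* (MCCQ), if there are $\sigma,\varepsilon>0$ such that, for every $x$ with $|G(x)|<\varepsilon$, some $d$ with $|d|\le1$ satisfies
$$g_i^\diamond(x;d)\le-\sigma\qquad\text{for all } i\in I_\varepsilon(x);$$

(b) the *index-uniform MCCQ*, if in addition $d$ can be chosen, at each such $x$, so that (1) holds for all $g_i$, $i\in I_\varepsilon(x)$, with a remainder independent of $i$.

By separation, the existence of $d$ in (a) is equivalent to
$$\operatorname{dist}\Big(0,\ conv\bigcup_{i\in I_\varepsilon(x)}\partial^\diamond g_i(x)\Big)\ge\sigma. \tag{10}$$

**Remark 5.2** Conditions (a) and (b) coincide if $I$ is finite. They also coincide if the constraints are *equidifferentiable*, meaning that at each fixed $x$
$$\sup_{i\in I}|g_i(y)-g_i(x)-\langle\nabla g_i(x),y-x\rangle|=o(|y-x|).$$
For finite $I$, the CCQ of [15] at all points of $P$ implies the MCCQ, by compactness and upper semicontinuity of $\partial_c$. The example of Sect. 3 shows that the inequality in (a) can hold everywhere while that CCQ fails. For infinite $I$, the MCCQ involves the almost active constraints, but assumes nothing about the subdifferential of $G$.

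**Theorem 5.3** (stability) *Suppose that $\pi$ satisfies* (H) *and the MCCQ. There are $\delta,\kappa,T>0$ such that the following hold for all $\delta$-perturbations.*

(a) *There is a retraction $\tilde r:\{\tilde G\le T\}\to\tilde P$ with $|\tilde r(x)-x|\le\kappa\max\{\tilde G(x),0\}$.*

(b) *If $\tilde P\subseteq\hat P$ are the feasible sets of two $\delta$-perturbations, then $\tilde P$ is a strong deformation retract of $\hat P$. Every $\tilde P$ is homotopy equivalent to $P$.*

(c) *If the index-uniform MCCQ holds and $n\ne4,5$, then $\tilde P$ is a compact topological $n$-manifold with boundary $\{\tilde G=0\}$, and some homeomorphism of $\mathbb R^n$ carries $P$ onto $\tilde P$.*

*Proof* Take $\sigma$ and $\varepsilon\le\varepsilon_0$ from Definition 5.1. Put $\Omega=\{|G|<\varepsilon/2\}$ and $K=\{|G|\le\varepsilon/4\}$, and let $\delta\le\min\{\sigma/2,\varepsilon/8\}$. Put $\kappa=4/\sigma$, and choose $T\in(0,\varepsilon/8]$ with $K+\bar B(0,\kappa T)\subseteq\Omega$.

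(a): By (H), on the bounded set $\Omega$ the function $\tilde G$ is a uniform limit of maxima of finitely many functions $g_i+h_i$. Consider such a maximum within $\varepsilon/4$ of $\tilde G$. An index attaining it at $x\in\Omega$ satisfies
$$g_i(x)\ge G(x)-2\delta-\varepsilon/4>-\varepsilon.$$
By Lemma 2.3, this maximum belongs to $\mathcal D(\Omega,\sigma/2)$.

Theorem 3.5 therefore applies to $\tilde G$ with $\tau=1/\kappa$. Since $\{|\tilde G|\le T\}\subseteq K$, the map $x\mapsto H(x,\tilde G(x))$ is a retraction
$$\{|\tilde G|\le T\}\to\{\tilde G=0\}\quad\text{that moves each $x$ by at most }\kappa|\tilde G(x)|. \tag{11}$$
We use this map where $\tilde G\ge0$, and the identity on $\tilde P$.

(b): On $\hat P$ we have $\tilde G\le2\delta$. If $2\delta\le T$, then $\tilde r$ is defined on $\hat P$ and moves its points by at most $2\kappa\delta$. By (H), we can decrease $\delta$, independently of the perturbations, so that $\hat G\le T$ on all segments $[x,\tilde r(x)]$ with $x\in\hat P$. Then
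$$(x,t)\mapsto\hat r\big((1-t)x+t\tilde r(x)\big)$$
is a strong deformation retraction of $\hat P$ onto $\tilde P$. The second assertion follows because $P$ and $\tilde P$ both contain $\{G+\delta\le0\}$.

(c): Near a point $x\in\Omega$, only indices in $I_\varepsilon(x)$ contribute to $\tilde G$. Taking the supremum over these indices in (1), we see that $\tilde G\in\mathcal D(\Omega,\sigma/2)$. By Theorem 4.2(a), $\tilde M:=\{\tilde G=0\}$ is a compact $(n-1)$-manifold without boundary.

A loop that avoids $\tilde M$ lies in $\{\tilde G<0\}$ or in $\{\tilde G>0\}$. Assertion $(A_2)$, applied to $\tilde G$ and to $-\tilde G$, thus verifies the hypothesis of Theorem 2.7. Hence $\tilde M$ is locally flat. Since $\tilde G$ takes both signs near each point of $\tilde M$, both $\tilde P$ and $\{\tilde G\ge0\}$ are manifolds with boundary $\tilde M$.

Halve $\delta$, so that everything above holds for $2\delta$-perturbations. Given a $\delta$-perturbation, put
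$$G_t=\sup_{i\in I}\big(g_i+(1-t)h_i-2t\delta\big),\qquad P_t=\{G_t\le0\},\qquad M_t=\{G_t=0\}$$
for $0\le t\le1$, and let $r_t$ be the retraction (11) for $G_t$. For $s<t$ we have
$$\delta(t-s)\le G_s-G_t\le3\delta(t-s).$$
Therefore $W=\{G_t\le0\le G_s\}$ is a compact manifold with boundary $M_s\sqcup M_t$.

Let $t-s$ be small. Define a retraction $R$ of $\{|G_s|\le T,\ |G_t|\le T\}$ onto $W$ by using $r_s$ where $G_s\le0$, using $r_t$ where $G_t\ge0$, and the identity on $W$. The homotopies
$$R\big((1-\lambda)x+\lambda r_s(x)\big),\qquad R\big((1-\lambda)x+\lambda r_t(x)\big),\qquad0\le\lambda\le1,$$
are strong deformation retractions of $W$ onto $M_s$ and $M_t$. By (11) and (H), their tracks have diameter $O(t-s)$, and so do the images of these tracks under $r_s$ and $r_t$.

Fix one of the two parameters, and let the other be sufficiently close to it. By Theorem 2.8, $W$ is a product. Attaching collars of the boundaries of $P_s$ and of $\{G_t\ge0\}$, we obtain a larger product. Stretching its interval factor, with the ends fixed, gives a homeomorphism of $\mathbb R^n$ that carries $P_s$ onto $P_t$.

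The homeomorphism type of the pair $(\mathbb R^n,P_t)$ is thus locally constant in $t$, and hence constant. Finally, $P_0=\tilde P$, while $P_1=\{G\le2\delta\}$ does not depend on the perturbation. Comparing with the zero perturbation proves (c). □

**Theorem 5.4** *Suppose that* (H) *holds, the constraints are equidifferentiable, and $n\ne4,5$. Then $\pi$ is topologically stable if and only if it satisfies the MCCQ. The "only if" part holds for every $n$, and requires only that each $g_i$ be differentiable.*

*Proof* Sufficiency follows from Remark 5.2 and Theorem 5.3(c).

Suppose that the MCCQ fails, and let $\beta>0$. By (10), there are a point $x$ with $|G(x)|<\beta$, a finite set $J\subseteq I_\beta(x)$, and a convex combination $\xi=\sum_{i\in J}\lambda_i\nabla g_i(x)$ with $|\xi|<\beta$. By [21, Proposition 8.5], there is a $C^1$ function $\psi$ with $\psi(x)=0$, $\nabla\psi(x)=\xi$, and
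$$\psi(y)<\sum_{i\in J}\lambda_i\big(g_i(y)-g_i(x)\big)\qquad\text{for all $y\ne x$ near $x$}.$$
After multiplication by a cutoff function supported in a small ball, we may assume that $|\psi|\le\beta$ and $|\nabla\psi|\le3\beta$ on $\mathbb R^n$.

Put $h_i=-g_i(x)-\psi$ for $i\in J$, and $h_i=-\beta$ otherwise. This is a $3\beta$-perturbation, and $x$ is an isolated point of its feasible set.

On the other hand, $\{G\le t\}$ has an isolated point only if $t$ is the value of $G$ at a strict local minimizer. There are at most countably many such values. Arbitrarily small perturbations therefore give feasible sets both with and without isolated points, so $\pi$ is not topologically stable. □

Under (H), the results of this section give the following implications.

$$\begin{array}{ccc}
\text{index-uniform MCCQ}&\overset{n\ne4,5}{\Longrightarrow}&\text{stable homeomorphism type}\\
\Downarrow&&\Downarrow\\
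\text{MCCQ}&\Longrightarrow&\text{stable homotopy type}
\end{array}$$

## 6 Karush-Kuhn-Tucker points

Let $f$ be locally Lipschitz, and put $P^a:=\{x\in P\mid f(x)\le a\}$. In the example of Sect. 4, three components of $\{F<0\}$ meet at a point where the gradient is not zero. Stationarity must therefore be understood in a limiting sense.

**Definition 6.1** A point $\bar x\in P$ is a *limiting KKT point* if there are $x_k\to\bar x$, $\varepsilon_k\downarrow0$, and multipliers $\lambda_i^k\ge0$, $i\in I_{\varepsilon_k}(x_k)$, such that
$$\operatorname{dist}\Big(0,\ \partial^\diamond f(x_k)+\sum_i\lambda_i^k\,\partial^\diamond g_i(x_k)\Big)\to0.$$
Here only finitely many $\lambda_i^k$ are nonzero for each $k$, and the sums $\sum_i\lambda_i^k$ are bounded.

All subgradients are taken at the same point $x_k$, and no convex hull is formed after the limit. For finite $I$, a limiting KKT point satisfies the KKT condition of [15]. The converse fails: take the function of the example in Sect. 3 as the objective, with the origin strictly feasible.

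**Theorem 6.2** *Suppose that $\pi$ satisfies* (H) *and the MCCQ, and let $a<b$. If no limiting KKT point has its value in $[a,b]$, then $P^a$ is a strong deformation retract of $P^b$.*

*Proof* For $c\in[a,b]$, let $\pi_c$ be the system $\pi$ together with the constraint $f-c\le0$. It satisfies (H), and we claim that it satisfies the MCCQ.

If it does not, then by (10) there are points $x_k$ with $|\max\{f(x_k)-c,G(x_k)\}|<1/k$ and finite convex combinations
$$\mu_k\zeta_k+\sum_{i\in I_{1/k}(x_k)}\mu_i^k\xi_i^k\to0,\qquad\zeta_k\in\partial^\diamond f(x_k),\quad\xi_i^k\in\partial^\diamond g_i(x_k),$$
where $\mu_k=0$ unless $f(x_k)>c-1/k$. We may assume that $x_k\to\bar x\in P$ and $\mu_k\to\mu$.

If $\mu_k<1$, then $I_{1/k}(x_k)$ is nonempty, so $|G(x_k)|<1/k$. For large $k$, the MCCQ for $\pi$ therefore gives
$$\Big|\sum_i\mu_i^k\xi_i^k\Big|\ge\sigma(1-\mu_k).$$
The vectors $\zeta_k$ are bounded, so $\mu>0$. Hence $f(\bar x)=c$, and division by $\mu_k$ shows that $\bar x$ is a limiting KKT point. This contradiction proves the claim.

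By Theorem 5.3(b) applied to $\pi_c$, the set $P^{c'}$ is a strong deformation retract of $P^{c''}$ whenever $c'<c''$ are close to $c$. The theorem follows from the compactness of $[a,b]$. □

**Corollary 6.3** (mountain pass) *Suppose that $\pi$ satisfies* (H) *and the MCCQ, and that $P$ is connected. If $x_1\neq x_2$ are strict local minimizers of* (SIP)*, then there is a limiting KKT point $\bar x$ with $f(\bar x)>\max\{f(x_1),f(x_2)\}$.*

*Proof* Let $f(x_1)\le f(x_2)$. Choose a small sphere $S$ about $x_2$ that separates it from $x_1$, and a number $a$ with $f(x_2)<a<\min_{S\cap P}f$. Then $P^a$ is disconnected, while $P^b=P$ for large $b$. The assertion follows from Theorem 6.2. □

**Remark 6.4** Two questions are not settled here.

The first concerns the excluded dimensions. For $q=3,4$, Theorem 4.2 shows that $M$ is a generalized manifold and, after adding two dummy variables, that $M\times\mathbb R^2$ is a manifold. It does not show that $M$ is a manifold. Accordingly, for $n=4,5$ we have proved stability of the homotopy type only.

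The second is whether uniformity in the index can be dropped from Theorem 5.3(c).

## References

1. Bing, R.H.: A surface is tame if its complement is 1-ULC. Trans. Am. Math. Soc. **101**, 294–305 (1961)
2. Černavskii, A.V.: Finite-to-one open mappings of manifolds. Mat. Sb. **65**, 357–369 (1964)
3. Chang, K.-C.: Variational methods for non-differentiable functionals and their applications to partial differential equations. J. Math. Anal. Appl. **80**, 102–129 (1981)
4. Corvellec, J.-N., Degiovanni, M., Marzocchi, M.: Deformation properties for continuous functionals and critical point theory. Topol. Methods Nonlinear Anal. **1**, 151–171 (1993)
5. Daverman, R.J.: Decompositions of Manifolds. Academic Press, Orlando (1986)
6. Daverman, R.J., Halverson, D.M.: The cell-like approximation theorem in dimension 5. Fund. Math. **197**, 81–121 (2007)
7. Daverman, R.J., Venema, G.A.: Embeddings in Manifolds. American Mathematical Society, Providence (2009)
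8. Eilenberg, S., Wilder, R.L.: Uniform local connectedness and contractibility. Am. J. Math. **64**, 613–622 (1942)
9. Elekes, M.: Level sets of differentiable functions of two variables with non-vanishing gradient. J. Math. Anal. Appl. **270**, 369–382 (2002)
10. Grove, K., Petersen, P., Wu, J.-Y.: Geometric finiteness theorems via controlled topology. Invent. Math. **99**, 205–213 (1990)
11. Guddat, J., Jongen, H.Th., Rückmann, J.: On stability and stationary points in nonlinear optimization. J. Aust. Math. Soc. Ser. B **28**, 36–56 (1986)
12. Guerra-Vázquez, F., Jongen, H.Th., Shikhman, V.: General semi-infinite programming: symmetric Mangasarian-Fromovitz constraint qualification and the closure of the feasible set. SIAM J. Optim. **20**, 2487–2503 (2010)
13. Hempel, J.: 3-Manifolds. Princeton University Press, Princeton (1976)
14. Jongen, H.Th., Twilt, F., Weber, G.-W.: Semi-infinite optimization: structure and stability of the feasible set. J. Optim. Theory Appl. **72**, 529–552 (1992)
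15. Kanzi, N.: Necessary optimality conditions for nonsmooth semi-infinite programming problems. J. Glob. Optim. **49**, 713–725 (2011)
16. Kashiwara, M., Schapira, P.: Sheaves on Manifolds. Springer, Berlin (1990)
17. Michel, P., Penot, J.-P.: A generalized derivative for calm and stable functions. Differ. Integral Equ. **5**, 433–454 (1992)
18. Mordukhovich, B.S., Nghia, T.T.A.: Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data. SIAM J. Optim. **23**, 406–431 (2013)
19. Quinn, F.: Ends of maps, I. Ann. Math. **110**, 275–331 (1979)
20. Quinn, F.: An obstruction to the resolution of homology manifolds. Mich. Math. J. **34**, 285–291 (1987)
21. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
22. Saint Raymond, J.: Local inversion for differentiable functions and the Darboux property. Mathematika **49**, 141–158 (2002)
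23. Vichery, N.: Homological differential calculus. arXiv:1310.4845 (2013)
24. Wilder, R.L.: Topology of Manifolds. American Mathematical Society, New York (1949)
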